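# A Short Proof of a Corrected Regret Bound for BanditGPS

Claude

*Autonomous unpublished manuscript*

## Abstract

BanditGPS, due to Wang and Qiao, trains a set-valued classifier from bandit feedback by primal-dual gradient steps on a deep ReLU network. Its main theorem bounds the average regret by $\tilde{\mathcal O}(T^{-1/2}+m^{-1/6})$, where $m$ is the width. We show that the printed statement is false, and we give a short proof of a corrected statement with the same rate. The proof uses only classical concentration inequalities. Two observations replace the usual perturbation theory of deep networks: a fixed set of flipped gates does not change the law of the propagated norm, and it alters the layer products only in low rank. The result covers every horizon when the iterates stay in the comparator ball, as the original proof tacitly assumes. It needs no such assumption when the width is cubic in $T$ up to logarithms.

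## 1 Introduction

A set-valued classifier may return several labels for an ambiguous instance and none for an out-of-distribution (OOD) instance. Wang and Qiao (2025) learn such a classifier online, observing only whether a pulled arm is correct. Their main result, Theorem 6, compares the learner with the best network near initialization that meets the empirical recall constraints.

Three lines of work bear on that result. (1) Allen-Zhu et al. (2019) and Cao and Gu (2019) show that wide networks are almost linear in their weights. Their tools include nets, estimates on sparse vectors, and expansions in the changed gates. The proof of Wang and Qiao, the only one we know for BanditGPS, imports these estimates. Related regret bounds for projected algorithms appear in Chen et al. (2021) and, with constraints and two layers, in Chen, Wang and Kolar (2021). (2) Sign symmetry turns the gates of a random network into fair coins (Allen-Zhu et al., 2019; Hanin and Nica, 2018; Bartlett et al., 2021). Buchanan et al. (2020) take union bounds over activation patterns. (3) Online problems with long-term constraints are treated by a joint primal-dual potential (Mahdavi et al., 2012; Yu et al., 2017). Agrawal and Devanur (2015) handle a comparator chosen in hindsight by sampling without replacement.

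We borrow secant gates and the count of sign changes from the first line, and the devices just named from the other two. This note makes three contributions. First, we prove near-linearity from scratch in two lemmas, with no nets and no expansion in the gates. Second, we derive the regret bound with a better dependence on depth. Lastly, we give counterexamples to the printed statement, which therefore cannot be proved verbatim.

Section 2 fixes the setting, Section 3 explains the method, and Section 4 states the results. Section 5 discusses what remains open, and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminary

**Network:** Let $L\ge2$, $m\ge3$, and
$$f_W(x)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x))\in\mathbb R^K,\qquad x\in\mathbb R^p,$$
where $\sigma$ is the ReLU and each hidden layer has width $m$. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants. Given the initialization $W^1$ and $R>0$, put
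$$\omega=R/\sqrt m,\qquad \mathcal B=\{W:\|W_l-W^1_l\|_F\le\omega,\ l\in[L]\}.$$

**Losses:** For $\lambda,\gamma\in[0,1]$, let
$$\ell(u)=\frac\lambda K\sum_k[1+u_k]_++(1-\lambda)[1+\max_ku_k]_+,\qquad \ell_{2,\gamma}(y)=[1-y]_+-\gamma .$$
Both are convex and $1$-Lipschitz.

**BanditGPS:** The examples $(X_t,Y_t)$ are i.i.d., with $Y_t\in[K]\cup\{\mathrm{OOD}\}$. In round $t$ the learner computes $u_t=f_{W^t}(X_t)$. It pulls the arm $A_t=k\in[K]$ with probability
$$\pi_t(k\mid X_t)=\frac{e^{u_{t,k}}}{e^{-\max_ju_{t,j}}+\sum_je^{u_{t,j}}},$$
and the OOD arm otherwise. Set
$$\Delta_{t,k}=\frac{\mathbf 1\{A_t=Y_t=k\}}{\pi_t(k\mid X_t)},\qquad g_t(u)=\bigl(\Delta_{t,k}\ell_{2,\gamma}(u_k)\bigr)_{k\in[K]},\qquad \mathcal L_t(u)=\ell(u)+\langle\boldsymbol\lambda_t,g_t(u)\rangle .$$
Starting from $\boldsymbol\lambda_1\ge0$, and with $v_t$ a subgradient of $\mathcal L_t$ at $u_t$, the updates are
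$$W^{t+1}=W^t-\eta_1d_t,\qquad d_t=\nabla_W\langle v_t,f_{W}(X_t)\rangle\big|_{W=W^t},\qquad \boldsymbol\lambda_{t+1}=[\boldsymbol\lambda_t+\eta_2g_t(u_t)]_+ .$$

**Regret:** The comparator $W^*$ minimizes $\sum_t\ell(f_W(X_t))$ over those $W\in\mathcal B$ with
$$\sum_t\mathbf 1\{Y_t=k\}\,\ell_{2,\gamma}(f^k_W(X_t))\le0\quad\text{for all }k\in[K].$$
Whenever such $W$ exist, put $u_t^*=f_{W^*}(X_t)$ and $\mathrm{Regret}(T)=\frac1T\sum_t(\ell(u_t)-\ell(u^*_t))$.

## 3 Methodology

**Gated Products:** For an input $x$, let $h_0=x$, $z_l(W)=W_lh_{l-1}(W)$, $h_l(W)=\sigma(z_l(W))$ and $D_l(W)=\mathrm{Diag}(\mathbf 1\{z_l(W)\ge0\})$. A *gate sequence* $E=(E_1,\dots,E_{L-1})$ consists of diagonal matrices with entries in $[0,1]$. For $j\le l<L$ define
$$P_{l,j}(W,E)=E_lW_lE_{l-1}\cdots W_{j+1}E_j,\qquad B_j(W,E)=W_LP_{L-1,j}(W,E),$$
with $P_{j,j}=E_j$ and $B_L=I$. Backpropagation reads
$$\nabla_{W_j}\langle v,f_W(x)\rangle=B_j(W,D(W))^\top v\,h_{j-1}(W)^\top. \tag{1}$$

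**Secant Gates:** Given $W,W'$, choose $E$ so that $h_l(W')-h_l(W)=E_l(z_l(W')-z_l(W))$. Wherever $D_l(W)$ and $D_l(W')$ agree, let $E_l$ take their common value. Unrolling
$$z_l(W')-z_l(W)=W'_l\bigl(h_{l-1}(W')-h_{l-1}(W)\bigr)+(W_l'-W_l)h_{l-1}(W)$$
gives the exact identities
$$E_l\bigl(z_l(W')-z_l(W)\bigr)=\sum_{j\le l}P_{l,j}(W',E)(W_j'-W_j)h_{j-1}(W), \tag{2}$$
$$f_{W'}(x)-f_W(x)=\sum_{j\le L}B_j(W',E)(W_j'-W_j)h_{j-1}(W). \tag{3}$$
Identity (2) remains true if its last gate $E_l$ is replaced by any diagonal matrix.

**Flipping Gates:** By (1) and (3), near-linearity follows once $B_j$ is insensitive to a few changed gates. An initial gate is a fair coin, and so is its opposite. Hence one moment calculation bounds $P_{l,j}$ for every fixed list of flips, and a union bound covers all short lists. Moreover, $r$ flips change $P_{l,j}$ by a matrix of rank at most $r$. The independent Gaussian output layer magnifies such a matrix by about $\sqrt r$ rather than $\sqrt m$.

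**The Multiplier Term:** A joint potential for weights and multipliers cancels the learner's constraint term. The comparator's constraint term remains. It is small because the constraints hold on average and the examples arrive in random order.

## 4 Main Theorems

The assumptions are those of Wang and Qiao, with the constants normalized so that $C_\lambda,C_\Delta\ge1$.

**Assumption 1.** The entries of $W^1$ are independent, with law $\mathcal N(0,2/m)$ in layers $l<L$ and $\mathcal N(0,1/K)$ in layer $L$.

**Assumption 2.** $\|X_t\|=1$ for all $t$.

**Assumption 3.** $\lambda_{t,k}\le C_\lambda$ and $\Delta_{t,k}\le C_\Delta$ for all $t,k$.

*Remark.* Call a run *bounded* if all $\lambda_{t,k}\le C_\lambda$ and
$$\min\{\pi_1(Y_t\mid X_t),\ \pi_t(Y_t\mid X_t)\}\ge1/C_\Delta\quad\text{whenever }Y_t\in[K].$$
If Assumption 3 holds almost surely given $W^1$, then almost every run is bounded. Indeed, the correct arm always has positive probability, and all examples have the same law. We use Assumption 3 only through this consequence.

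Put $G=1+C_\lambda C_\Delta$, $b=1+\log C_\Delta$, and
$$c^*=\Bigl(\tfrac{\lambda}{\sqrt K}+1-\lambda+\sqrt KC_\lambda C_\Delta\Bigr)^2+\tfrac\lambda K+\tfrac{1-\lambda}{\sqrt K}+KC_\lambda C_\Delta .$$
Throughout, $\eta_1=R/(\sqrt{KT}\,m)$, as in the original proof. For $m\ge CR^2L^{12}\log^3m$, Wang and Qiao assert that
$$\mathrm{Regret}(T)\le Cc^*\Bigl(\frac{LR\sqrt K}{\sqrt T}+\frac{L^3R^{4/3}\sqrt{\log m}}{m^{1/6}}\Bigr) \tag{4}$$
with probability $1-CTL^2e^{-cm\omega^{2/3}L}$ over $W^1$. Their statement does not restrict $\eta_2$ and allows no failure probability over the data and arms. Both omissions matter.

**Proposition 4.** *Let $K=p=R=1$, $L=2$, $\lambda_{1,1}=3$ and $\gamma\in(0,\frac12]$. Take $T$ large, and then $m$ large. In each case below there are a data distribution and a set of initializations, of probability at least $c(\gamma)>0$, on which the following holds.*

1. *If $0<\eta_2\le1/(200T)$, then Assumption 3 holds surely with $C_\lambda=4$ and $C_\Delta=56$, and $\mathrm{Regret}(T)\ge\gamma/4$ with probability at least $1/2$.*
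2. *If $0<\eta_2\le T^{-1/2}$, then with probability at least $168^{-T}$ the run is bounded, with absolute constants $C_\lambda,C_\Delta$, and $\mathrm{Regret}(T)\ge\gamma/5$.*

These probabilities do not tend to zero as $m\to\infty$, so (4) fails. The corrected theorem is as follows.

**Theorem 5.** *There is an absolute constant $\kappa>0$ with the following property. Suppose Assumptions 1 and 2 hold, $\eta_2>0$, and*
$$m\ge\kappa^{-2}R^2L^9\log^3m. \tag{5}$$
*Fix any $T$ examples and present them in uniformly random order. With probability at least $1-CTL^2e^{-cm\omega^{2/3}L}$ over $W^1$, the following holds for each $\delta\in(0,1)$. Outside an event of probability $\delta$ over the order and the arms, every bounded run satisfies*
$$\mathrm{Regret}(T)\le Cc^*\left(\frac{LR\sqrt K}{\sqrt T}+\frac{L^{5/2}R^{4/3}\sqrt{\log m}}{m^{1/6}}+\eta_2b^2+\frac1{\eta_2b^2T}+(1+LR)\sqrt{\frac{\log(e/\delta)}T}\right), \tag{6}$$
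*provided that either*

* *(a) its iterates lie in $\mathcal B$, on their own or because each step is projected onto $\mathcal B$; or*
* *(b) $m\ge\kappa^{-2}R^2L^9(G^2T/K)^3\log^3m$.*

An i.i.d. sample is in uniformly random order once we condition on the unordered sample, so the theorem covers the original model.

Take $\eta_2=b^{-2}T^{-1/2}$. For fixed $R$ and $\delta$, the last three terms of (6) are at most a constant times the first. We recover (4), with $L^{5/2}$ in place of $L^3$ and with $L^9$ in place of $L^{12}$ in the width. Any $\eta_2\asymp T^{-1/2}$ gives the same rate. In case (b), the unmodified algorithm has regret $\mathcal O(T^{-1/2})$ once $m/\log^3m$ exceeds a constant times $T^3$. This is the advertised rate, at the advertised width up to the logarithm.

## 5 Discussions

First, the failure of (4) traces to Theorem 11 of Wang and Qiao. It bounds the network gradient by a multiple of $\omega^{1/3}\sqrt{m\log m}=o(\sqrt m)$, and this is used to discard the multiplier term. In the setting of Proposition 4, however, the initial gradient has norm asymptotic to $\sqrt{m/2}$. Part 2 of that proposition is in the spirit of the impossibility result of Mannor et al. (2009) for adversarial constraints.

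Second, the original proof applies estimates valid in $\mathcal B$ to the iterates without showing that they lie there. Case (a) makes that hypothesis explicit, and case (b) removes it. For comparison, Cao and Gu (2019) use width of order $T^7$ for unprojected SGD.

Lastly, one regime remains open. We neither prove nor refute (6) for unprojected runs that leave $\mathcal B$ over horizons too long for (b).

## 6 Conclusions

The regret rate claimed for BanditGPS holds under (a) or (b) once the dual step size and the sampling error are accounted for. The network analysis it requires reduces to sign symmetry, a rank count, and Gaussian concentration.

## A Appendix

We use the following classical inequalities (Hoeffding, 1963; Boucheron et al., 2013).

* **Chernoff.** A binomial variable of mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.
* **Gaussian concentration.** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $y$ with probability at most $e^{-y^2/2}$.
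* **Azuma–Hoeffding.** A sum of $n$ terms in $[-H,H]$ exceeds its mean by $yH\sqrt n$ with probability at most $e^{-y^2/2}$, if the terms are martingale differences or are sampled without replacement. Thus the positive part of the deviation has $L^r$ norm at most $CH\sqrt{rn}$ for $r\ge1$.

### A.1 The Network near Initialization

Write $V=W^1$ and $D=D(V)$, and set
$$\theta=L^{3/2}\omega^{1/3}\sqrt{\log m},\qquad\rho=\omega/\theta,\qquad s=4\lceil C_0mL\omega^{2/3}\rceil,\qquad N=Ls\log(m+1).$$
The absolute constant $C_0\ge1$ is chosen in Lemma 7, and $\kappa$ is chosen afterwards. Condition (5) says $\theta\le\kappa^{1/3}$, so $\theta$ is as small as we wish. We may assume $mL\omega^{2/3}\ge1$, since otherwise the probability bound is vacuous. Then
$$Ls\le N\le C\theta^2m/L,\qquad L^2\rho\le\theta^2. \tag{7}$$

For a given input, call $E$ *admissible* if each $E_l$ differs from $D_l$ in at most $s$ entries. An admissible sequence with entries in $\{0,1\}$ is specified by its list of flipped positions, and there are at most $e^N$ such lists. Gated products are affine in each gate entry separately. By convexity, the norm bounds below therefore need only be checked for these binary sequences.

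A *gate difference* is a matrix $Q=P_{l,j}(V,E)-P_{l,j}(V,E')$ with $E,E'$ admissible and binary. Changing one gate changes the product by rank at most one, so $\operatorname{rank}Q\le2Ls\le2N$. Let $\mathcal P$ be the set of orthogonal projections onto the row spaces of all gate differences, for all $T$ inputs. Thus each $Q$ equals $Q\Pi$ for some $\Pi\in\mathcal P$.

**Lemma 6.** *With probability at least $1-CTL^2e^{-cs}$, the following hold for all $T$ inputs, all $j\le l<L$, all admissible $E,E'$ and all $\Pi\in\mathcal P$.*

1. *$\|h_l(V)\|^2\le2$, and at most $s/4$ coordinates of $z_l(V)$ have absolute value at most $\tau:=s/(8m^{3/2})$.*
2. *$\|P_{l,j}(V,E)\|\le M:=C_1\sqrt L$, where $C_1\ge1$ does not depend on $C_0$.*
3. *$\|V_L\|+\|B_j(V,D)\|\le C\sqrt m$ and $\|B_j(V,E)-B_j(V,E')\|+\|B_j(V,D)\Pi\|\le C\theta\sqrt m$.*

*Proof.* Fix an input and a list of flips, and let $E$ be the resulting gates. Condition on the layers below $l$, and let $y$ be a vector determined by them. Negating a row $w$ of $V_l$ reverses its gate and preserves $\langle w,y\rangle^2$. So the gate, flipped or not, is a fair coin independent of $\langle w,y\rangle^2$. (If $h_{l-1}(V)=0$, define $D_l$ by independent fair coins. This case is excluded on the event constructed below.) Hence $\|E_lV_ly\|^2$ has the conditional law of $\xi\|y\|^2$, where
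$$\xi=\frac2m\sum_{i\le m}\beta_i\zeta_i^2$$
with independent fair bits $\beta_i$ and standard normals $\zeta_i$. For $|a|\le m/8$,
$$\mathbb Ee^{a(\xi-1)}=e^{-a}\Bigl(\tfrac12+\tfrac12(1-4a/m)^{-1/2}\Bigr)^m\le e^{Ca^2/m}. \tag{8}$$

*Part 1.* By (8), $|\xi-1|\le1/(2L)$ except with probability $2e^{-cm/L^2}\le2e^{-cs}$. Using this in each layer, with no flips, gives $\frac12\le\|h_l(V)\|^2\le2$ for all $l<L$. Given $h_{l-1}(V)$ with squared norm at least $\frac12$, the coordinates of $z_l(V)$ are independent normals of variance at least $1/m$. Each lies in $[-\tau,\tau]$ with probability at most $\tau\sqrt m=s/(8m)$. By Chernoff, more than $s/4$ do so with probability at most $e^{-s/24}$.

*Part 2.* Let $P=P_{l,j}(V,E)$ and $q=m/(8L)$, so that $q\ge2N$ by (7). Since $\xi\le e^{\xi-1}$, (8) gives $(\mathbb E\xi^q)^L\le C^q$. For an independent standard Gaussian vector $\zeta\in\mathbb R^m$, it follows that
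$$\mathbb E\|P\zeta\|^{2q}\le C^q\,\mathbb E\|\zeta\|^{2q}\le(Cm)^q.$$
Given $P$, the expectation over $\zeta$ is at least $\|P\|_F^{2q}$ by Jensen's inequality. Projecting on a top singular vector shows that it is also at least $\|P\|^{2q}\,\mathbb E|\zeta_1|^{2q}\ge(cq\|P\|^2)^q$. By Markov's inequality, except with probability $e^{-q}$,
$$\|P\|_F\le C\sqrt m,\qquad\|P\|\le C_1\sqrt L. \tag{9}$$
The union bound over inputs, layers and lists costs $TL^2e^{N-q}\le TL^2e^{-s}$.

*Part 3.* Condition on hidden layers satisfying (9). For a fixed matrix $A$ we have $\mathbb E\|V_LA\|_F^2=\|A\|_F^2$. Gaussian concentration gives, except with probability $e^{-3N}$,
$$\|V_LA\|\le\|V_LA\|_F\le\|A\|_F+\sqrt{6N}\,\|A\|.$$
For $A=I$ and $A=P_{L-1,j}(V,D)$, the right side is at most $C\sqrt m$. If $A$ is a gate difference or $P_{L-1,j}(V,D)\Pi$, it has rank at most $2N$ and norm at most $2M$. The right side is then at most $C\sqrt{NL}\le C\theta\sqrt m$.

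There are at most $CT^2L^3e^{2N}$ such matrices, so the failure probability is at most $CT^2L^3e^{-N}\le CT^2e^{-s}$. A probability is at most its square root, so it is also at most $CTe^{-s/2}$. ∎

From now on, fix an initialization as in Lemma 6. We work in the set
$$\mathcal U=\bigl\{V+U:\ \|U_l\|\le\rho\text{ for }l\le L,\quad\|\Pi U_l\|\le\omega\text{ for }l<L,\ \Pi\in\mathcal P\bigr\},$$
which contains $\mathcal B$. The enlargement is needed only for case (b).

**Lemma 7.** *For each of the $T$ inputs $x$, all $W,W'\in\mathcal U$ and all $j\le L$,*
$$\|h_{j-1}(W)\|\le2,\qquad\|B_j(W,D(W))-B_j(V,D)\|\le C\theta\sqrt m, \tag{10}$$
$$\bigl\|f_{W'}(x)-f_W(x)-\langle\nabla f_W(x),W'-W\rangle\bigr\|\le CLR\theta. \tag{11}$$

*Proof.* Write $W=V+U$. We show by induction on $l<L$ that $\|h_l(W)\|\le2$ and that $D_l(W)$ differs from $D_l$ in at most $s/2$ entries. If this holds below $l$, the secant gates between $W$ and $V$ are admissible below $l$.

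Suppose more than $s/2$ gates change in layer $l$. By Lemma 6(1), there is a set of $s/4$ coordinates on which $z_l$ moves by more than $\tau$. Apply (2) with $W'=V$ twice, once with last gate $D_l$ and once with $D_l$ flipped on this set, and subtract. The left side has norm greater than
$$\tau\sqrt{s/4}\ge\tfrac12C_0^{3/2}L^{3/2}\omega.$$
Every gate difference satisfies $\|QU_j\|=\|Q\Pi U_j\|\le2M\omega$, so the right side has norm at most $4LM\omega=4C_1L^{3/2}\omega$. This is a contradiction for $C_0=(8C_1)^{2/3}$.

The secant gate in layer $l$ is therefore admissible too. Now (2) gives $\|h_l(W)-h_l(V)\|\le2LM\rho\le\frac12$, which completes the induction.

Next let $E$ be admissible, and expand $P_{l,j}(V+U,E)$ in powers of $U$. The blocks around the factors of $U$ are gated products at $V$, each of norm at most $M$. Hence
$$\|P_{l,j}(W,E)-P_{l,j}(V,E)\|\le M\bigl((1+M\rho)^L-1\bigr)\le CL^2\rho.$$
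Since $\|V_L\|\le C\sqrt m$ and $\|U_L\|\le\rho$, (7) yields
$$\|B_j(W,E)-B_j(V,E)\|\le C\theta^2\sqrt m. \tag{12}$$
Together with Lemma 6(3), this proves (10).

Finally, the secant gates $E$ between $W$ and $W'$ are admissible, since each endpoint changes at most $s/2$ gates per layer. By (1) and (3), the error in (11) is
$$\sum_{j<L}\bigl[B_j(W',E)-B_j(W,D(W))\bigr](W_j'-W_j)h_{j-1}(W).$$
Replace the bracket by $B_j(V,E)-B_j(V,D(W))$. By (12), this changes each term by at most $C\theta^2\sqrt m\,\rho=CR\theta$. The resulting term is also at most $CR\theta$, because each gate difference $Q$ ending in layer $L-1$ satisfies
$$\|V_LQ(W'_j-W_j)\|\le\|V_LQ\|\,\|\Pi(W_j'-W_j)\|\le C\theta\sqrt m\,\omega.$$
Summing over $j$ proves (11). ∎

### A.2 Proof of Theorem 5

On a bounded run, at most one $\Delta_{t,k}$ is nonzero in each round, so $\|v_t\|\le G$. The denominator of the policy is at least $1$. Thus $\pi_t(k\mid x)\ge1/C_\Delta$ forces $f^k_{W^t}(x)\ge-\log C_\Delta$, and then $|\ell_{2,\gamma}(f^k_{W^t}(x))|\le b$. In particular, $\|g_t(u_t)\|\le C_\Delta b$.

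**Step 1: the iterates lie in $\mathcal U$.** This is immediate in case (a). Whenever $W^t\in\mathcal U$, (1), (10) and Lemma 6(3) show that the layers of $d_t$ satisfy
$$\|d_{t,l}\|_F\le CG\sqrt m\quad(l\le L),\qquad\|\Pi d_{t,l}\|\le CG\theta\sqrt m\quad(l<L,\ \Pi\in\mathcal P). \tag{13}$$
Now $T\eta_1\sqrt m=\omega\sqrt{T/K}$, and (b) says $G\theta\sqrt{T/K}\le\kappa^{1/3}$. So up to $T$ such steps produce a displacement $U$ with $\|U_l\|\le C\kappa^{1/3}\rho$ and $\|\Pi U_l\|\le C\kappa^{1/3}\omega$. For small $\kappa$, induction keeps all iterates in $\mathcal U$.

**Step 2: one potential.** Convexity of $\mathcal L_t$ and (11) give
$$\mathcal L_t(u_t)-\mathcal L_t(u_t^*)\le\langle v_t,u_t-u_t^*\rangle\le\langle d_t,W^t-W^*\rangle+CGLR\theta.$$
Let $\Phi_t=\|W^t-W^*\|_F^2/(2\eta_1)+\|\boldsymbol\lambda_t\|^2/(2\eta_2)$. Neither taking positive parts nor projecting onto $\mathcal B$ increases it, so
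$$\Phi_{t+1}-\Phi_t\le-\langle d_t,W^t-W^*\rangle+\langle\boldsymbol\lambda_t,g_t(u_t)\rangle+\tfrac{\eta_1}2\|d_t\|_F^2+\tfrac{\eta_2}2\|g_t(u_t)\|^2.$$
When these inequalities are added, $\langle d_t,W^t-W^*\rangle$ and $\langle\boldsymbol\lambda_t,g_t(u_t)\rangle$ cancel. Averaging over $t$, and using (13) and $\|V-W^*\|_F^2\le L\omega^2$, we obtain
$$\mathrm{Regret}(T)\le\frac{LR\sqrt K}{2\sqrt T}+\frac{CG^2LR}{\sqrt{KT}}+CGLR\theta+\frac{KC_\lambda^2}{2\eta_2T}+\frac{\eta_2C_\Delta^2b^2}2+\frac ST, \tag{14}$$
where $S=\sum_t\langle\boldsymbol\lambda_t,g_t(u_t^*)\rangle$.

**Step 3: the comparator's term.** The problem defining $W^*$ does not depend on the order, so fix $W^*$ before the order is drawn. Let $a_{t,k}=\mathbf 1\{Y_t=k\}\ell_{2,\gamma}(u^*_{t,k})$. The vectors $a_t$ are a random permutation of a fixed list whose sum is nonpositive in each coordinate.

The condition on $\pi_1$ in the definition of a bounded run also does not depend on the order, so we may assume that it holds. By (1), Lemma 6(3) and (11), $\|u_t^*-f_V(X_t)\|\le CLR$. Hence $\|a_t\|_1\le H:=b+CLR$.

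To define bounded variables on every run, let $\tilde\lambda_{t,k}=\min(\lambda_{t,k},C_\lambda)$. Let $\tilde\Delta_t=\Delta_{t,Y_t}$ if $Y_t\in[K]$ and $\pi_t(Y_t\mid X_t)\ge1/C_\Delta$, and let $\tilde\Delta_t=1$ otherwise. Put $Z_t=\tilde\Delta_t\langle\tilde{\boldsymbol\lambda}_t,a_t\rangle$. Then $|Z_t|\le C_\lambda C_\Delta H$, and $S=\sum_tZ_t$ on bounded runs.

Given the past and the current example, $\tilde\Delta_t$ has mean $1$. Given the past, the current example is uniform among those not yet seen. With $\bar a_t$ the average of $a_t,\dots,a_T$, it follows that
$$\mathbb E[Z_t\mid\text{past}]=\langle\tilde{\boldsymbol\lambda}_t,\bar a_t\rangle\le C_\lambda\sum_k[\bar a_{t,k}]_+.$$
The inequality for sampling without replacement gives $\|[\bar a_{t,k}]_+\|_{L^r}\le CH\sqrt{r/(T-t+1)}$. Sum these bounds, and apply the martingale inequality to $Z_t-\mathbb E[Z_t\mid\text{past}]$. This yields
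$$\Bigl\|\bigl[\textstyle\sum_tZ_t\bigr]_+\Bigr\|_{L^r}\le CC_\lambda(K+C_\Delta)H\sqrt{rT}.$$
By Markov's inequality with $r=\log(e/\delta)$, outside an event of probability $\delta$ every bounded run has
$$S/T\le CC_\lambda(K+C_\Delta)(b+LR)\sqrt{\log(e/\delta)/T}.$$
Insert this in (14). Since $b\le C_\Delta$, $G\le2C_\lambda C_\Delta$, $c^*\ge KC_\lambda^2C_\Delta^2$ and $LR\theta=L^{5/2}R^{4/3}m^{-1/6}\sqrt{\log m}$, we obtain (6). ∎

### A.3 Proof of Proposition 4

This subsection is not used in the proof of Theorem 5. Here $f_W(x)=\sum_io_i\sigma(w_ix)$ with $x=\pm1$, and $\ell(u)=[1+u]_+$. As $m\to\infty$, the initial scores $f_V(1)$ and $f_V(-1)$ converge in law to independent standard normals. While $|u_t|\le2$, each arm has probability at least $1/(1+e^4)>1/56$.

Fix $T$ and put $\alpha=1/(2\sqrt T)$. With probability tending to one over $V$, uniformly over runs and for as long as the $|v_t|$ stay below a fixed constant,
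$$f_{W^{t+1}}(x)=f_{W^t}(x)-\alpha v_t\mathbf 1\{x=X_t\}+o(1). \tag{15}$$
Indeed, all initial weights are at most $\log m$ in absolute value, so each moves by $\mathcal O(m^{-1}\log m)$. The $\mathcal O(\sqrt m\log^2m)$ neurons with initial $|w_i|\le m^{-1}\log^2m$ contribute $o(1)$ to the scores. Every other neuron stays active for exactly one input. When that input is shown, its contribution changes by $-\eta_1v_t(o_i^2+w_i^2)+\eta_1^2v_t^2o_i|w_i|$. Over these neurons, $\sum(o_i^2+w_i^2)=m/2+o(m)$ for each input, which proves (15).

*Part 1.* Let $(X_t,Y_t)=(1,1)$ always, and suppose $f_V(1)\in[1-\gamma,1-\gamma/2]$. Then $V$ is feasible and has loss at most $2-\gamma/2$.

By induction, $|u_t|\le2$, $\Delta_{t,1}\le56$ and $\lambda_{t,1}\in[2,4]$. For this, note that the steps in (15) have size $\mathcal O(\alpha)$ and never point outward when $|u_t|>1$, while the multiplier moves by at most $168\eta_2T<1$ in total.

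Given the past, $v_t$ has mean $1$ if $u_t>1$, and mean at most $-1$ if $u_t<1$. Hence
$$\mathbb E(u_{t+1}-1)^2\le\mathbb E(u_t-1)^2-2\alpha\,\mathbb E|u_t-1|+C\alpha^2,$$
and so $\frac1T\sum_t\mathbb E|u_t-1|\le C/\sqrt T$. Since $\mathrm{Regret}(T)\ge\gamma/2-\frac1T\sum_t|u_t-1|$, Markov's inequality gives the claim.

*Part 2.* Let the data be uniform on $(1,1)$, $(1,\mathrm{OOD})$ and $(-1,1)$. Consider the run that cycles through these in order and pulls arm $1$ exactly when $u_t<1-\gamma$. Fill any incomplete last cycle with $(1,\mathrm{OOD})$, which affects the estimates below by $\mathcal O(1/T)$. Suppose
$$f_V(1)\in[1-2\gamma,\,1-1.9\gamma],\qquad f_V(-1)\in[1,\,1+0.1\gamma].$$
Then $V$ is feasible, with average loss at most $2-1.23\gamma+\mathcal O(1/T)$.

The multiplier never decreases. Up to the error in (15), a round with label $1$ and $u_t<1-\gamma$ therefore raises the score by at least $2\alpha$, and any other round lowers it by at most $\alpha$. So during cycle $n=0,1,\dots$,
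$$[1-\gamma-u_t]_+\le[\gamma-n\alpha]_++3\alpha.$$
These deficits sum to at most $C\sqrt T$. Inductively, $\lambda_{t,1}\le3+56\,C\eta_2\sqrt T$, the $v_t$ are bounded by an absolute constant, and $|u_t|\le2$.

Thus the run is bounded and has probability at least $(3\cdot56)^{-T}$. Its average loss is at least $2-\gamma-C/\sqrt T$, so its regret is at least $\gamma/5$ for large $T$. ∎
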